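# Lagrange multipliers and transport densities when $\Delta g^2$ is bounded from above

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrange multipliers, non-constant gradient constraints, transport densities

## Abstract

We study the Lagrange multiplier $\lambda$ of the variational inequality with constraint $|\nabla u|\le g$, source $f$ and coercivity constant $\delta\ge0$ in a bounded open set $\Omega$. Suppose that $g$ lies between two positive constants and that the distribution $\Delta g^2$ is bounded from above, by a constant of any size. We prove that for every $f\in L^1(\Omega)$ there is exactly one integrable multiplier, and that the whole family of multipliers converges weakly to the transport density as $\delta\to0$.

If, in addition, $\Omega$ satisfies a uniform exterior ball condition and $g$ is Lipschitz near the boundary, then $f\in L^q(\Omega)$ implies $\lambda\in L^q(\Omega)$ for all $1\le q\le\infty$. This removes the sign or smallness condition on $\Delta g^2$ from a theorem of Azevedo and Santos and adds the endpoint $q=\infty$.

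For $f\in L^2(\Omega)$, an integrable multiplier still exists if the upper bound is weakened to $\Delta g^2\le V$, with $\exp(cV^{1/2})$ integrable for some $c>0$. The exponent $1/2$ cannot be lowered.

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a nonempty bounded open set and $g$ is a measurable function with $0<m\le g\le M$. Let $\mathrm{Lip}_0(\Omega)$ be the space of Lipschitz functions on $\mathbb R^d$ that vanish outside $\Omega$, and let
$$\mathbb K=\{v\in \mathrm{Lip}_0(\Omega):|\nabla v|\le g\text{ a.e. in }\Omega\}.$$
Given $\delta\ge0$ and $f\in L^1(\Omega)$, consider the variational inequality
$$u\in\mathbb K,\qquad \delta\int_\Omega\nabla u\cdot\nabla(v-u)\ge\int_\Omega f(v-u)\quad\forall v\in\mathbb K.\tag{1}$$
The associated Lagrange multiplier problem is
$$\begin{aligned}-\nabla\cdot(\lambda\nabla u)&=f&&\text{in }\mathscr D'(\Omega),\\ \lambda\ge\delta,\qquad(\lambda-\delta)(|\nabla u|-g)&=0&&\text{a.e. in }\Omega.\end{aligned}\tag{2}$$
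A *solution* of (2) always means a pair $(\lambda,u)\in L^1(\Omega)\times\mathbb K$. For $\delta>0$ this is the elastic-plastic torsion problem with a variable threshold. For $\delta=0$ it is the Monge–Kantorovich system for the metric $g\,|dx|$, and $\lambda$ is called the transport density.

For $g\equiv1$, $\delta=1$ and constant $f$, Brezis [6] found a unique bounded multiplier in simply connected domains, and Gerhardt [17] treated multiply connected ones. Multipliers that are Radon measures were obtained for more general data by Chiadò Piat and Percivale [8] and, for variable $g$, by Giuffrè [18], who also gives an $L^2$ result for constant $f$. For general $g$, multipliers exist in $L^\infty(\Omega)'$ (see [3, 4, 20]).

For $g\equiv1$ and $\delta=0$, uniqueness of the transport density goes back to [1, 16], and its $L^q$ summability to De Pascale, Evans and Pratelli [10, 11]. Dweik and Santambrogio [15] proved $L^q$ bounds, $1\le q\le\infty$, for the Dirichlet problem with $f\ge0$ under an exterior ball condition. Boundary costs are studied in [13], and $C^{1,1}$ weights with data carried by the boundary in [14].

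The result closest to ours is due to A. Azevedo and Santos [4]. They assume that $\partial\Omega$ is $C^2$, $f\in L^\infty(\Omega)$, $g\in C^2(\overline\Omega)$ and $\Delta g^2\le0$. They obtain a multiplier in $L^q(\Omega)$ for every finite $q$, and a subsequence that converges weakly as $\delta\to0$. For fixed $q\ge2$ they can allow a small positive upper bound on $\Delta g^2$, of order $1/q$. The recent paper [5] still works under the sign condition, and for the stationary coercive problem it records uniqueness of $\lambda$ only in the case of Brezis.

Let $\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. We use two assumptions.

**(G)** $\Delta g^2\le K$ in $\mathscr D'(\Omega)$, for some constant $K\ge0$.

**(B)** There are $r_0,L>0$ such that every point of $\partial\Omega$ lies on the boundary of a ball of radius $r_0$ disjoint from $\Omega$, and $g$ is locally Lipschitz with $|\nabla g|\le L$ in $\{0<\rho<r_0\}$.

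Both hold for every $C^2$ domain and every positive $g\in C^{1,1}(\overline\Omega)$. Assumption (G) alone does not even imply that $g$ is continuous. Our main results follow.

**Theorem 1.1.** *Assume* (G) *and* (B)*, and let $\delta\ge0$ and $f\in L^1(\Omega)$. Then problem* (2) *has a solution, and its multiplier $\lambda$ is unique. Moreover,*
$$\int_\Omega(\lambda-Ct)^+\le C\int_\Omega(|f|-t)^+\qquad\text{for all }t\ge\delta,\tag{3}$$
$$\|\lambda\|_{L^q(\Omega)}\le C\big(\|f\|_{L^q(\Omega)}+\delta|\Omega|^{1/q}\big)\qquad\text{for all }1\le q\le\infty,\tag{4}$$
*where $C$ depends only on $d,m,M,K,\operatorname{diam}\Omega,r_0$ and $L$.*

**Theorem 1.2.** *Assume only* (G)*, and let $\delta\ge0$ and $f\in L^1(\Omega)$. Then problem* (2) *has a solution, and its multiplier is unique. Estimates* (3) *and* (4) *hold with $\rho^N\lambda$ in place of $\lambda$, where $N$ and $C$ depend only on $d,m,M,K$ and $\operatorname{diam}\Omega$.*

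Some weight is necessary here. In the punctured unit ball, with $f=g=1$ and $\delta=0$, the multiplier is $\big|2^{-d}-|x|^d\big|/(d|x|^{d-1})$.

**Theorem 1.3.** *Assume* (G)*, let $f\in L^1(\Omega)$, and let $(\lambda^\delta,u^\delta)$ solve* (2) *for $\delta>0$. Let $u^0$ have least Dirichlet energy among the maximizers of $\int_\Omega fv$ over $\mathbb K$. As $\delta\to0$,*
$$\lambda^\delta\rightharpoonup\lambda^0\ \text{ in }L^1(\Omega),\qquad u^\delta\to u^0\ \text{ in }W^{1,p}(\Omega)\text{ for all }p<\infty,$$
*and $(\lambda^0,u^0)$ solves* (2) *with $\delta=0$. If* (B) *holds and $f\in L^q(\Omega)$, the multipliers converge weakly in $L^q(\Omega)$, or weakly-$*$ if $q=\infty$.*

The last theorem shows how far (G) can be relaxed.

**Theorem 1.4.**

a) *Suppose that $\Delta g^2\le V$ in $\mathscr D'(\Omega)$, where $V\ge0$ and $e^{c\sqrt V}\in L^1(\Omega)$ for some $c>0$. Then* (2) *has a solution for every $f\in L^2(\Omega)$ and $\delta\ge0$.*

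*In* b) *and* c)*, $\Omega$ is the unit ball, $f\equiv1$, and $g$ takes values in $[\frac12,\frac32]$ and belongs to $W^{2,p}(\Omega)$ for all $p<\infty$.*

b) *There is such a $g$, with $\exp(|D^2g^2|^\alpha)\in L^1(\Omega)$ for all $0<\alpha<\frac12$, for which* (2) *has no solution for any sufficiently small $\delta\ge0$.*

c) *For every nondecreasing $\mathcal N:[0,\infty)\to[0,\infty)$ there is such a $g$, with $\mathcal N(|D^2g^2|)\in L^1(\Omega)$, for which* (2) *has no solution with $\lambda\in L^\infty_{loc}(\Omega)$ for any sufficiently small $\delta\ge0$.*

Our proofs do not use penalization. Brezis and Stampacchia [7] estimated $\Delta u$ by testing (1) with a regularization of $u$ that stays in $\mathbb K$; for $W^{2,p}$ regularity with smooth variable $g$, see Williams [22]. We use this idea with an explicit regularization and apply it to each level set $\{\lambda>t\}$, which the renormalization theory of DiPerna and Lions [12] makes possible. Uniqueness is deduced from the non-branching of transport rays, as in [1, 16]. To prove non-branching we integrate a Hessian bound along the rays, an idea used by Colding and Naber [9] for geodesics.

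Section 2 contains the estimates for the regularization. Section 3 treats $\delta>0$ and bounded $f$. Theorems 1.1–1.3 are proved in Section 4 and Theorem 1.4 in Section 5. The letter $C$ denotes constants that may change from line to line.

## 2 The averaging operator

The elements of $\mathbb K$ are $M$-Lipschitz on $\mathbb R^d$. The set $\mathbb K$ is compact for uniform convergence and is stable under maxima. It therefore has a greatest element $\psi$, and
$$|v|\le\psi\quad(v\in\mathbb K),\qquad m\rho\le\psi\le M\rho.$$

For $v\in\mathrm{Lip}_0(\Omega)$ and $\varepsilon>0$, the truncation $v_\varepsilon=\operatorname{sgn}(v)(|v|-\varepsilon)^+$ has compact support in $\Omega$. Hence an identity $-\nabla\cdot\chi=f$, with $\chi$ and $f$ integrable, can be tested with any $v\in\mathrm{Lip}_0(\Omega)$. In particular, a solution of (2) satisfies (1) and
$$\int_\Omega(\lambda-\delta)g^2+\delta\int_\Omega|\nabla u|^2=\int_\Omega fu.\tag{5}$$

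Let $d\theta$ be the uniform probability measure on the unit sphere. For $h>0$ put $\Omega_h=\{\rho>h\}$, $\tau=h^2/(6d)$ and
$$A_hv(x)=\int_0^1\!\!\int_{S^{d-1}}v(x+sh\theta)\,d\theta\,ds,\qquad\Delta_hv=\frac{A_hv-v}{\tau}.$$
The operator $A_h$ is convolution with a radial probability density on $B(0,h)$ that is bounded below there by $c_dh^{-d}$. If $v$ is Lipschitz, then $A_hv\in C^1$ and $\nabla A_hv=A_h\nabla v$.

By the divergence theorem, $\Delta_hv$ is a weighted average of the means of $\Delta v$ over concentric balls of radius less than $h$. Thus $\Delta_hv\to\Delta v$ in $L^2_{loc}$ when $v\in H^2_{loc}$.

Under (G), the function $g^2-K|x|^2/(2d)$ is superharmonic. We then always define $g^2(x)$ as the limit of its means over small balls centred at $x$. This representative is lower semicontinuous, takes values in $[m^2,M^2]$, and satisfies
$$\Delta_hg^2\le K\quad\text{everywhere in }\Omega_h.\tag{6}$$

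We begin with a discrete form of Bochner's inequality.

**Lemma 2.1.** *Let $v\in\mathbb K$. For every $\xi\in\mathbb R^d$, at every point,*
$$\frac{\tau}{2d}(\Delta_hv)^2\le A_h\big(|\nabla v-\xi|^2\big),\tag{7}$$
$$|\nabla A_hv|^2\le A_h|\nabla v|^2-\frac\tau{2d}(\Delta_hv)^2.\tag{8}$$
*If $\zeta$ is Lipschitz, then almost everywhere*
$$\nabla v\cdot\nabla(\zeta^2\Delta_hv)\le\tfrac12\zeta^2\Delta_h|\nabla v|^2-\tfrac1{8d}\zeta^2(\Delta_hv)^2+8dM^2|\nabla\zeta|^2.\tag{9}$$

*Proof.* Integrating along radii and using $\int\theta\,d\theta=0$, we get
$$\tau\Delta_hv(x)=h\int_0^1\!\!\int_{S^{d-1}}(1-s)\,\theta\cdot\big(\nabla v(x+sh\theta)-\xi\big)\,d\theta\,ds.$$
Since $h^2/3=2d\tau$, the Cauchy–Schwarz inequality gives (7). The choice $\xi=\nabla A_hv(x)$ gives (8). Next,
$$2\nabla v\cdot\nabla\Delta_hv\le\frac{|\nabla A_hv|^2-|\nabla v|^2}\tau\le\Delta_h|\nabla v|^2-\frac1{2d}(\Delta_hv)^2.$$
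Inequality (9) follows, because $2M|\nabla\zeta||\zeta\Delta_hv|\le\frac1{8d}\zeta^2(\Delta_hv)^2+8dM^2|\nabla\zeta|^2$. □

In the rest of this section we assume (G). We consider locally Lipschitz functions $\Theta$ on $\Omega$ such that
$$\Theta\ge\max\{1,2\sqrt{dK}\},\qquad|\nabla\Theta|\le\frac{\Theta^2}{8dM}.\tag{10}$$

**Lemma 2.2.** *Let $\Theta$ satisfy* (10)*, let $v\in\mathbb K$ and put $w=A_hv-\tau\Theta$. Then $|\nabla w|\le g$ a.e. in $\Omega_h\cap\{w>v\}$.*

*Proof.* On this set $\Delta_hv>\Theta$. By (6), (8) and (10), $|\nabla A_hv|^2\le g^2-\tau\Theta^2/(4d)$. Hence
$$|\nabla A_hv|\le g-\frac{\tau\Theta^2}{8dM}\le g-\tau|\nabla\Theta|.\qquad\square$$

**Lemma 2.3.** *There is $\Lambda_0=\Lambda_0(d,M,K,\operatorname{diam}\Omega)$ such that, for $\Lambda\ge\Lambda_0$, the function $\Theta=\Lambda/\rho$ satisfies* (10) *and*
$$\Delta_h\psi\le\Theta\quad\text{in }\Omega_h,\text{ for all small }h.$$
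*Under* (B)*, the same holds for the constant function $\Theta=\Lambda$, with $\Lambda_0$ depending also on $r_0$ and $L$.*

*Proof.* Condition (10) is clear for large $\Lambda$. It suffices to prove $\Delta_h\psi\le\Theta$ on $\{\rho=h\}$. Indeed, consider then the function equal to $\max\{\psi,A_h\psi-\tau\Theta\}$ in $\Omega_h$ and to $\psi$ elsewhere. It is Lipschitz and belongs to $\mathbb K$ by Lemma 2.2, so it equals $\psi$.

Let $\rho(x)=h$. The Lipschitz bound gives $\Delta_h\psi(x)\le3dM/h$, which settles the first case.

Now assume (B) and $h<r_0/4$. If $y\in B(x,h)$, then $\rho(y)<2h$ and $g\le g(x)+3Lh$ in $B(y,\rho(y))$. Consequently
$$\psi(y)\le g(x)\rho(y)+6Lh^2.$$
The cone $(g(x)-Lh)^+(h-|\cdot-x|)^+$ belongs to $\mathbb K$, so $\psi(x)\ge g(x)h-Lh^2$.

Let $B(z,r_0)$ be an exterior ball at a boundary point nearest to $x$. It is tangent to $B(x,h)$, so $\rho\le|\cdot-z|-r_0$ in $\Omega$, with equality at $x$. Since $\Delta|\cdot-z|\le(d-1)/r_0$ in $\Omega$, we have $A_h\rho(x)\le h+\tau(d-1)/r_0$. These three estimates give
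$$\Delta_h\psi(x)\le M(d-1)/r_0+42dL.\qquad\square$$

From now on $\Theta$ is one of the functions of Lemma 2.3.

**Lemma 2.4.** *Let $u\in\mathbb K\cap H^2_{loc}(\Omega)$, $f\in L^1(\Omega)$, $t>0$, and let $E\subset\Omega$ be measurable. Suppose that*
$$\int_E(f+t\Delta u)(v-u)\le0$$
*for every $v\in\mathbb K$ such that $v-u$ has compact support in $\Omega$. Then*
$$t\int_E(|\Delta u|-\Theta)^+\le\int_\Omega(|f|-t\Theta)^+.\tag{11}$$

*Proof.* For $\varepsilon,\sigma>0$ let $w=A_hu-\tau\Theta$ and
$$v=u+\min\{(w-u)^+,\ (\psi-\varepsilon-u)^+,\ \tau\sigma\}.$$
The support of $v-u$ lies in the compact set $\{\psi\ge\varepsilon/2\}$, which is contained in $\Omega_h$ for small $h$. Almost everywhere, $\nabla v$ equals $\nabla u$, $\nabla\psi$ or $\nabla w$, and the last case is needed only where $w>u$. So $v\in\mathbb K$ by Lemma 2.2.

Let $h\to0$ along a sequence for which $\Delta_hu\to\Delta u$ a.e., and then let $\sigma\to0$. The function $(v-u)/(\tau\sigma)$ converges boundedly a.e. to the indicator of
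$$S_\varepsilon=\{\Delta u>\Theta\}\cap\{u<\psi-\varepsilon\}.$$
Thus $\int_{E\cap S_\varepsilon}(f+t\Delta u)\le0$, and so
$$t\int_{E\cap S_\varepsilon}(\Delta u-\Theta)\le\int_{\{\Delta u>\Theta\}}(|f|-t\Theta)^+.$$

On $\Omega_h\cap\{u=\psi\}$ we have $\Delta_hu\le\Delta_h\psi\le\Theta$. Hence $\Delta u\le\Theta$ a.e. in $\Omega\cap\{u=\psi\}$, and $S_\varepsilon$ increases to $\{\Delta u>\Theta\}$, up to a null set, as $\varepsilon\to0$. We pass to the limit and add the corresponding inequality for $(-u,-f)$. □

## 3 The Lagrange multiplier for a bounded source

In this section we assume (G), $\delta>0$ and $f\in L^\infty(\Omega)$.

We use the following case of a theorem of Ambrosio and Bernard [2, Theorem 1]. Let $b$ be a bounded log-Lipschitz field on $\mathbb R^d$, with flow $X_s$. If a weakly continuous family of signed measures $\nu_s$, with bounded total variation on $[0,T]$, solves $\partial_s\nu_s+\nabla\cdot(b\nu_s)=0$, then $\nu_s=(X_s)_\#\nu_0$.

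**Proposition 3.1.** *Problem* (2) *has a solution with $\lambda,\Delta u\in L^\infty_{loc}(\Omega)$. It satisfies* (11) *with $E=\Omega$ and $t=\delta$.*

*Proof.* *Step 1: a multiplier in $L^\infty(\Omega)'$.* Let $u$ minimize $\frac\delta2\int|\nabla v|^2-\int fv$ over $\mathbb K$. The map $v\mapsto|\nabla v|^2-g^2$ is convex from $\mathrm{Lip}_0(\Omega)$ to $L^\infty(\Omega)$, and its value at $0$ is interior to the negative cone. By the multiplier rule for convex programs under Slater's condition [19, §8.3], there is a nonnegative $\mu\in L^\infty(\Omega)'$ with $\langle\mu,g^2-|\nabla u|^2\rangle=0$ and
$$\delta\int_\Omega\nabla u\cdot\nabla v+\langle\mu,\nabla u\cdot\nabla v\rangle=\int_\Omega fv\qquad\forall v\in\mathrm{Lip}_0(\Omega).\tag{12}$$

*Step 2: regularity of $u$.* Take $v=\zeta^2\Delta_hu$, with $\zeta\in C_c^\infty(\Omega)$ and $h$ small. By (6),
$$\Delta_h|\nabla u|^2\le K+\frac{g^2-|\nabla u|^2}{\tau}\quad\text{a.e. in }\Omega_h,$$
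so $\langle\mu,\zeta^2\Delta_h|\nabla u|^2\rangle\le K\langle\mu,\zeta^2\rangle$. Also $\int\zeta^2\Delta_h|\nabla u|^2=\int|\nabla u|^2\Delta_h\zeta^2$ is bounded independently of $h$. Therefore (9) gives
$$\frac\delta{8d}\int_\Omega\zeta^2(\Delta_hu)^2\le C+\int_\Omega\zeta^2|f||\Delta_hu|.$$
It follows that $\Delta u\in L^2_{loc}(\Omega)$, and hence $u\in H^2_{loc}(\Omega)$.

By (1), Lemma 2.4 applies with $E=\Omega$ and $t=\delta$. Choosing $\Lambda$ so large that $\delta\Theta\ge|f|$, we get $|\Delta u|\le\Theta$. By the standard estimate for the Poisson equation, $\nabla u$ is locally log-Lipschitz.

*Step 3: the multiplier is a function.* Restrict $\mu$ to $C_c(\Omega)$. We obtain a finite nonnegative Radon measure, still denoted by $\mu$, with
$$-\nabla\cdot(\mu\nabla u)=F:=f+\delta\Delta u\in L^\infty_{loc}(\Omega).$$
The function $g^2-|\nabla u|^2$ is lower semicontinuous. It thus has a positive lower bound on each compact subset of the open set $\{|\nabla u|<g\}$, and so $\mu$ vanishes on this set. It remains to show that $\mu$ has a locally bounded density, since we can then take $\lambda=\delta+\mu$.

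Fix $x_0\in\Omega$. By symmetry, assume $u(x_0)\ge0$. Choose $\chi\in C_c^\infty(\Omega)$ and $\varepsilon>0$ with $|\nabla\chi|\le m$ and $\chi(x_0)>\varepsilon$. Choose $\phi\in C_c^\infty(\Omega)$ equal to $1$ on the compact set $\{u+\chi\ge\varepsilon\}$. Put
$$b=-\phi\nabla u,\qquad a=1+\|\nabla\cdot b\|_\infty,\qquad\zeta=e^{au/m^2}\big((u+\chi-\varepsilon)^+\big)^2,\qquad\nu=\zeta\mu.$$
On the support of $\mu$ we have $|\nabla u|\ge m$, so $\nabla u\cdot\nabla\zeta\ge a\zeta$ there. Hence the finite measure
$$R=a\nu+\nabla\cdot(b\nu)=\zeta F\,dx-(\nabla u\cdot\nabla\zeta-a\zeta)\mu$$
satisfies $R\le C\,dx$.

The measure $\tilde\nu=\int_0^\infty e^{-as}(X_s)_\#R\,ds$ also solves $a\tilde\nu+\nabla\cdot(b\tilde\nu)=R$. So $e^{as}(\nu-\tilde\nu)$ solves the continuity equation and must equal $(X_s)_\#(\nu-\tilde\nu)$. Comparing total variations gives $\nu=\tilde\nu$. Finally, Liouville's formula for mollifications of $b$ gives $(X_s)_\#dx\le e^{(a-1)s}dx$. Thus $\nu\le C\,dx$, and $\zeta(x_0)>0$. □

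Since $\nabla u\in H^1_{loc}$, the commutator lemma of DiPerna and Lions [12, Lemma II.1] gives the following chain rule. If $z\in L^\infty_{loc}$, $\nabla\cdot(z\nabla u)\in L^1_{loc}$ and $\beta\in C^1(\mathbb R)$, then
$$\nabla\cdot(\beta(z)\nabla u)=\beta'(z)\,\nabla\cdot(z\nabla u)+\big(\beta(z)-z\beta'(z)\big)\Delta u.\tag{13}$$
Let $W$ be locally Lipschitz. Take $z=\lambda-W$ and $\beta(z)=\int_0^z\min\{1,ns^+\}\,ds$, and let $n\to\infty$. This yields
$$-\nabla\cdot\big((\lambda-W)^+\nabla u\big)=(f+W\Delta u+\nabla W\cdot\nabla u)\,1_{\{\lambda>W\}}.\tag{14}$$

We treat Theorems 1.1 and 1.2 together. For the first, put $\kappa=1$ and $\Theta=\Lambda_0$. For the second, put $\kappa=0$ and $\Theta=\Lambda_0/\rho$. Define
$$D=\kappa+3M\operatorname{diam}\Omega,\qquad N=\frac{2\Lambda_0\max\{D,3M\}}{m^2},\qquad\eta=\Big(\frac{\kappa+m\rho}D\Big)^N.$$

**Proposition 3.2.** *The solution of Proposition 3.1 satisfies*
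$$\int_\Omega(\eta\lambda-t)^+\le\frac{2D}{m^2}\int_\Omega(|f|-t)^+\qquad\text{for all }t\ge\delta.\tag{15}$$

*Proof.* Let $E=\{\lambda>t\}$, so that $|\nabla u|=g$ a.e. in $E$. If $v\in\mathbb K$ and $v-u$ has compact support, (14) with $W=t$ gives
$$\int_E(f+t\Delta u)(v-u)=\int_E(\lambda-t)\nabla u\cdot\nabla(v-u)\le0.$$
Hence (11) holds for this set $E$.

Put $\omega=\kappa+\psi+2|u|$. Then $\kappa+m\rho\le\omega\le D$ and $Nm^2/\omega\ge2\Theta$. Almost everywhere in $E$ we have $u\ne0$, because $\nabla u\neq0$, and
$$\operatorname{sgn}(u)\,\nabla u\cdot\nabla\omega\ge2g^2-g^2\ge m^2.\tag{16}$$

Take $W=t(D/\omega)^N\ge t$ in (14) and test with $\varphi=u_\varepsilon(\omega/D)^N$. On $\{\lambda>W\}\subset E$, inequality (16) gives
$$\nabla u\cdot\nabla\varphi\ge m^2(\omega/D)^N1_{\{|u|>\varepsilon\}}$$
and
$$\begin{aligned}\varphi\,(f+W\Delta u+\nabla W\cdot\nabla u)&\le|u_\varepsilon|\big(|f|+t|\Delta u|-2t\Theta\big)\\&\le D\big((|f|-t\Theta)^++t(|\Delta u|-\Theta)^+\big).\end{aligned}$$
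Integrating, using (11) and letting $\varepsilon\to0$, we obtain
$$m^2\int_\Omega\big((\omega/D)^N\lambda-t\big)^+\le2D\int_\Omega(|f|-t\Theta)^+.$$
Since $\Theta\ge1$, this implies (15). □

## 4 General sources and transport densities

The next lemma does not require (G). Its energy argument is adapted from [4, Section 4].

**Lemma 4.1.** *Let $(\lambda_n,u_n)$ solve* (2) *with data $g_n,f_n,\delta_n$ in open sets $U_n\subset\Omega$ that eventually contain each compact subset of $\Omega$. Suppose that $m\le g_n\le M$, $g_n\to g$ a.e., $f_n\to f$ in $L^1(\Omega)$ and $\delta_n\to\delta$. Extend $\lambda_n$ by $\delta_n$, and suppose that $(\lambda_n)$ is equi-integrable on compact subsets of $\Omega$. Then, along a subsequence, $\lambda_n\rightharpoonup\lambda$ in $L^1(\Omega)$ and $u_n\to u$ uniformly, where $(\lambda,u)$ solves* (2).

*Proof.* By (5), $\mu_n=\lambda_n-\delta_n$ is bounded in $L^1(\Omega)$. Along a subsequence, $u_n\to u\in\mathbb K$ uniformly, while $\mu_n\rightharpoonup\mu$ and $\mu_n\nabla u_n\rightharpoonup\chi$ in $L^1_{loc}(\Omega)$. By Egorov's theorem, $\mu_ng_n^j\rightharpoonup\mu g^j$ locally for $j=1,2$. Hence $0\le\mu\in L^1(\Omega)$, $|\chi|\le\mu g$ and $-\nabla\cdot(\delta\nabla u+\chi)=f$.

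Testing this equation with $u$ and using (5), we get
$$\int_\Omega\big(\mu g^2+\delta|\nabla u|^2\big)\le\lim_n\int_\Omega\big(\mu_ng_n^2+\delta_n|\nabla u_n|^2\big)=\int_\Omega fu=\int_\Omega\big(\chi\cdot\nabla u+\delta|\nabla u|^2\big).$$
But $\chi\cdot\nabla u\le\mu g^2$, so equality holds a.e. This forces $\chi=\mu\nabla u$, and $|\nabla u|=g$ where $\mu>0$. Thus $(\delta+\mu,u)$ is a solution.

The same chain shows that $\int\mu_ng_n^2\to\int\mu g^2$. No mass escapes to the boundary, so the weak convergence holds in $L^1(\Omega)$. □

*Proof of existence and of the estimates in Theorems 1.1 and 1.2.* Let $f_n$ be $f$ truncated at $\pm n$. Let $\delta_n=\delta$ if $\delta>0$, and $\delta_n=1/n$ otherwise. By (15), the multipliers given by Proposition 3.1 are equi-integrable on compact sets. Lemma 4.1 provides a solution $(\lambda,u)$. It satisfies (15) for $t>\delta$ by lower semicontinuity, and for $t=\delta$ by monotone convergence.

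For $1<q<\infty$, multiply (15) by $q(q-1)(t-\delta)^{q-2}$ and integrate over $t>\delta$. We get
$$\int_\Omega\big((\eta\lambda-\delta)^+\big)^q\le\frac{2D}{m^2}\int_\Omega|f|^q.$$
For $q=1$ take $t=\delta$, and for $q=\infty$ take $t=\max\{\delta,\|f\|_\infty\}$. The stated estimates follow, since $\eta\ge D^{-N}$ when $\kappa=1$ and $\eta=(m/D)^N\rho^N$ when $\kappa=0$. □

If $\delta>0$, the functions $u_n$ above satisfy (11) with $E=\Omega$, $t=\delta$ and $\Theta=\Lambda/\rho$, for every $\Lambda\ge\Lambda_0$. So $(\Delta u_n)$ is locally equi-integrable. Therefore, for every $\delta\ge0$, the solution just constructed satisfies
$$F:=f+\delta\Delta u\in L^1_{loc}(\Omega).\tag{17}$$

We turn to uniqueness, assuming (G). By (6) and (8), every $w\in\mathbb K$ satisfies $|\nabla A_hw|^2\le g^2+K\tau$ everywhere in $\Omega_h$. Letting $h\to0$, we see that $|(w\circ\gamma)'|\le g(\gamma)|\dot\gamma|$ a.e. along every Lipschitz curve $\gamma$ in $\Omega$.

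A *ray* of $v\in\mathbb K$ is a Lipschitz curve in $\Omega$, defined on a nondegenerate compact interval, such that
$$|\dot\gamma|=g(\gamma),\qquad(v\circ\gamma)'=g(\gamma)^2\quad\text{a.e.}$$
Along such a ray, $v-w$ is nondecreasing for every $w\in\mathbb K$.

**Lemma 4.2.** *Assume* (G) *and let $u\in\mathbb K$. For a.e. $y\in\{u>0\}$, any two rays of $u$ that lie in $\{u>0\}$ and end at $y$ at time $0$ coincide on their common domain.*

*Proof.* For rational $b\in(0,\max u)$, let $O_b=\{u>b\}$ and let $\psi_b$ be the greatest element of $\mathbb K$ that vanishes outside $O_b$. By Lemma 2.3 applied in $O_b$, the functions $\Delta_h\psi_b$ are locally bounded above in $O_b$, uniformly in small $h$. Since $\int\zeta\Delta_h\psi_b=\int\psi_b\Delta_h\zeta$ is bounded for $\zeta\in C_c^\infty(O_b)$, they are bounded in $L^1_{loc}(O_b)$. By Fatou's lemma, for a.e. $y$ and every rational $b\in(0,u(y))$, the numbers $\Delta_h\psi_b(y)$ stay bounded along some sequence $h\to0$.

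Fix such a $y$ and two rays $\gamma_1,\gamma_2$ ending there. Choose a rational $b<u(y)$ above the values of $u$ at both initial points, and write $v=\psi_b$. Restrict $\gamma_i$ to the interval $[-T_i,0]$ on which $u\ge b$. There $u-v$ is nondecreasing and starts from $b$. It is also at most $b$, because $(u-b)^+\le v$. So it is constant, and $\gamma_i$ is a ray of $v$.

Put
$$H_i(t)=\Delta_hv(\gamma_i(t)),\qquad e_i(t)=A_h\big(|\nabla v-\dot\gamma_i(t)|^2\big)(\gamma_i(t)).$$
For small $h$, expanding the square and using (6) and (7) gives, a.e.,
$$H_i'=\frac{\dot\gamma_i\cdot\nabla A_hv-g^2}\tau\le\frac K2-\frac{e_i}{2\tau}\le\frac K2-\frac{H_i^2}{4d}.\tag{18}$$

Fix $0<T<\min\{T_1,T_2\}$. Comparison in this Riccati inequality gives $H_i(-T)\le\sqrt{2dK}+4d/(T_i-T)$. Along our sequence of values of $h$, $H_i(0)$ is bounded. Integrating the first inequality in (18), we obtain
$$\int_{-T}^0(e_1+e_2)\,dt\le Ch^2.$$

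Whenever $|\gamma_1-\gamma_2|\le h$, the balls $B(\gamma_i,h)$ contain a common ball of radius $h/2$. Averaging $|\dot\gamma_1-\dot\gamma_2|^2\le2\sum_i|\nabla v-\dot\gamma_i|^2$ over this ball gives $|\dot\gamma_1-\dot\gamma_2|^2\le C(e_1+e_2)$.

Suppose that the rays meet at a time $t_0\in(-T,0]$. Going backwards within $[-T,t_0]$, we have
$$|\gamma_1(t)-\gamma_2(t)|\le C_*h\sqrt{t_0-t}$$
as long as their distance has not exceeded $h$. Here $C_*$ is independent of $h$ and $t_0$. So the distance stays at most $h$ for $t_0-t\le C_*^{-2}$, and letting $h\to0$ shows that the rays coincide there. Starting from $t_0=0$, finitely many steps cover $[-T,0]$. To finish, let $T$ increase and $b$ decrease. □

We also need Smirnov's decomposition [21, Theorem C], restated in [2, Theorem 4]. Let $w$ be a compactly supported integrable field with integrable divergence. Suppose that no nonzero field $\vartheta w$, with $0\le\vartheta\le1$ measurable, is divergence free. Then there is a finite measure $\pi$ on simple Lipschitz curves such that, for bounded Borel $X$ and $\varphi$,
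$$\int w\cdot X=\int\!\!\int_\gamma X\cdot d\gamma\,d\pi,\qquad\int|w|\varphi=\int\!\!\int_\gamma\varphi\,|d\gamma|\,d\pi.$$
The initial and final points of the curves are distributed as $(\nabla\cdot w)^+dx$ and $(\nabla\cdot w)^-dx$, respectively.

*Proof of uniqueness in Theorems 1.1 and 1.2.* Let $(\lambda_1,u)$ be the solution constructed above and let $(\lambda_2,u_2)$ be another. If $\delta>0$, then $u_2=u$ by (1). If $\delta=0$, both potentials maximize $\int fv$ over $\mathbb K$, so
$$\int_\Omega\lambda_2\nabla u_2\cdot\nabla u=\int_\Omega fu=\int_\Omega fu_2=\int_\Omega\lambda_2g^2.$$
Thus $\nabla u_2=\nabla u$ a.e. where $\lambda_2>0$. In both cases the functions $\mu_i=\lambda_i-\delta$ vanish where $|\nabla u|<g$, and $-\nabla\cdot(\mu_i\nabla u)=F$ with $F$ as in (17).

Fix $a>0$ and a smooth $\phi\ge0$ equal to $0$ on $(-\infty,a/2]$ and to $1$ on $[a,\infty)$. The fields $w_i=\phi(u)\mu_i\nabla u$ have compact support and integrable divergence. If $\vartheta w_i$ is divergence free, testing with $u$ shows that it vanishes. Let $\pi_i$ be the measures given by Smirnov's theorem.

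Take $X=\nabla u$ and $\varphi=g$ in the decomposition. Since $w_i\cdot\nabla u=g|w_i|$, we find that $\pi_i$-almost every curve is, after reparametrization, a ray of $u$ in $\{u\ge a/2\}$. The distribution of final points is absolutely continuous, so almost every final point has the property of Lemma 4.2.

Let $s>a$. For a Borel set $A\subset\{u=s\}$, let $\sigma_i^s(A)$ be the $\pi_i$-measure of the curves that meet $A$ before their final time. This defines a finite measure, because $u$ increases strictly along rays.

For compact $A$, let $A^+$ be the set of final points of the rays that start in $A$. Rays are characterized by
$$u(\gamma(T))-u(\gamma(0))\ge\frac12\int_0^T\big(|\dot\gamma|^2+g(\gamma)^2\big)dt,$$
which is preserved under uniform limits since $g$ is lower semicontinuous. Their speeds and durations are bounded. So $A\cup A^+$ is compact, and $A^+\subset\{u>s\}$ is Borel.

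Consider a typical curve, with initial point $x$ and final point $y$. If it meets $A$ before its final time, then $y\in A^+$ and $x\notin A^+$. Otherwise $x\in A^+$ if and only if $y\in A^+$: one implication follows by concatenating rays, and the other from Lemma 4.2. Therefore
$$\sigma_i^s(A)=\int\big(1_{A^+}(y)-1_{A^+}(x)\big)d\pi_i=-\int_{A^+}\nabla\cdot w_i=\int_{A^+}F.$$
Hence $\sigma_1^s=\sigma_2^s$. For $\varphi\in C_c(\{u>a\})$, using $u$ as the parameter along each ray gives
$$\int_\Omega\varphi\mu_ig^2=\int\!\!\int_\gamma\varphi g\,|d\gamma|\,d\pi_i=\int_a^\infty\!\!\int\varphi\,d\sigma_i^s\,ds.$$
Since $a$ is arbitrary, $\mu_1=\mu_2$ a.e. in $\{u>0\}$. By symmetry the same holds in $\{u<0\}$. Both functions vanish a.e. in $\{u=0\}$, where $\nabla u=0$ a.e. □

*Proof of Theorem 1.3.* By (15) and Lemma 4.1, every sequence $\delta\to0$ has a subsequence along which $(\lambda^\delta,u^\delta)$ converges to a solution of (2) with $\delta=0$. The limit multiplier is unique, so the whole family $\lambda^\delta$ converges. The statement about $L^q$ follows from (4).

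The function $u^\delta$ minimizes $\frac\delta2\int|\nabla v|^2-\int fv$ over $\mathbb K$, and $\int fu^\delta\le\int fu^0$. Hence $\|\nabla u^\delta\|_2\le\|\nabla u^0\|_2$. Every limit of $u^\delta$ is thus a maximizer of least energy, and equals $u^0$ by strict convexity. The norm inequality gives strong convergence of the gradients in $L^2$. As they are uniformly bounded, they converge in every $L^p$ with $p<\infty$. □

## 5 The case when $\Delta g^2$ is not bounded from above

*Proof of Theorem 1.4 a).* We may assume $V\ge c^{-2}$, and $s\mapsto e^{c\sqrt s}$ is convex for $s\ge c^{-2}$. In $U_n=\Omega_{1/n}$, let $g_n^2$ and $V_n$ be the mollifications of $g^2$ and $V$ at scale $1/(2n)$. Then $\Delta g_n^2\le V_n$, each $g_n$ satisfies (G) in $U_n$, and Jensen's inequality gives
$$\int_{U_n}e^{c\sqrt{V_n}}\le\int_\Omega e^{c\sqrt V}.$$
Let $f_n$ be $f$ truncated at $\pm n$, let $\delta_n=\delta+1/n$, and let $(\lambda_n,u_n)$ be given by Proposition 3.1 in $U_n$. By (5), $\int\lambda_n\le C$. In view of Lemma 4.1, it suffices to prove local equi-integrability.

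Fix $t=\delta+1$. We now work in $U_n$ and omit the index $n$; the constants $C$ and $C_P$ below do not depend on $n$. Put $E=\{\lambda>t\}$ and $\ell=\log^+(\lambda/t)$.

Test (14), for $W=t$, with $\zeta^2\Delta_hu$, where $\zeta$ is Lipschitz with compact support. On $E$ we have $\Delta_h|\nabla u|^2\le\Delta_hg^2$. Using (9) and letting $h\to0$, we find
$$\int_E\zeta^2(f+t\Delta u)\Delta u\le\int_E(\lambda-t)\Big(\tfrac12\zeta^2V-\tfrac1{8d}\zeta^2(\Delta u)^2+8dM^2|\nabla\zeta|^2\Big).$$
Since $|f\Delta u|\le\frac t2(\Delta u)^2+\frac1{2t}f^2$, it follows that
$$\int_E\lambda\zeta^2(\Delta u)^2\le4d\int\lambda\zeta^2V+C\|\zeta\|_{W^{1,\infty}}^2.\tag{19}$$
By truncation, (19) holds for all $\zeta\in\mathrm{Lip}_0(U_n)$.

Choose $\zeta=\omega\sqrt{\cosh(Pu)}$, where $\omega=\psi+2|u|$ and $P>0$ is a constant. The integral $I=\int\lambda\ell^2\zeta^2$ is finite. Indeed, for fixed $n$, estimate (15) shows that $\ell$ grows at most logarithmically at the boundary, so $\ell\zeta$ is bounded. By (13),
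$$-\nabla\cdot(\lambda\ell^2\nabla u)=(\ell^2+2\ell)f+2\lambda\ell\,\Delta u.$$
Test with $\omega^2\sinh(Pu_\varepsilon)$, whose modulus is at most $\zeta^2$. Using (16) and letting $\varepsilon\to0$, we get
$$Pm^2I\le\int\zeta^2(\ell^2+2\ell)|f|+I+\int_E\lambda\zeta^2(\Delta u)^2.$$

The first integral on the right is at most $C_P$, because $(\ell^2+2\ell)^2\le C\lambda$ and $f\in L^2$. Distinguishing the cases $c\sqrt V\le2\ell$ and $c\sqrt V>2\ell$, we also have
$$\lambda V\le4c^{-2}\lambda\ell^2+tVe^{c\sqrt V/2}\le4c^{-2}\lambda\ell^2+Ce^{c\sqrt V}.$$
Together with (19), this gives $Pm^2I\le(1+16dc^{-2})I+C_P$. For large $P$ we conclude that $I\le C$. Since $\zeta\ge m\operatorname{dist}(\cdot,\partial U_n)$, the multipliers are equi-integrable on compact subsets of $\Omega$. □

*Proof of Theorem 1.4 b) and c).* *Step 1: the constraint.* Let $k:[0,\infty)\to[1,\infty)$ be smooth, with $k\to\infty$ and $k^{(j)}/k\to0$ at infinity for $j=1,2,3$. For $0<|y|<1$ set
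$$Q(y)=k\big(\log(1/|y|)\big),\qquad\Phi(y)=y^2Q(y),$$
and let $\Phi(0)=0$. Then $Q=O(|y|^{-\epsilon})$ for every $\epsilon>0$, and $|\Phi^{(j)}|\le C|y|^{2-j}Q$ for $0\le j\le3$. As $y\to0$, we have $\Phi'\sim2yQ$ and $\Phi''\sim2Q$.

Let $x_0=(\frac12,0,\dots,0)$. Choose $0\le\xi\in C_c^\infty(B(x_0,\frac14))$, equal to a constant $\xi_0>0$ near $x_0$ and so small that $|\nabla(\xi\Phi(x_2))|\le\frac12$. In the unit ball define
$$\Psi(x)=1-|x|+\xi(x)\Phi(x_2),\qquad g=|\nabla\Psi|,\qquad g(0)=1.$$
The function $g^2-1$ is a combination, with $C_c^\infty$ coefficients, of $\Phi$, $\Phi^2$, $x_2\Phi'$, $\Phi\Phi'$ and $(\Phi')^2$. Each of these is $C^1$ and has second derivative $O(Q^2)$. Hence $\frac12\le g\le\frac32$, $g\in W^{2,p}(\Omega)$ for all $p<\infty$, and
$$|D^2g^2|\le CQ(x_2)^2.\tag{20}$$

*Step 2: the potential.* Along an integral curve of $-\nabla\Psi$ starting from a point other than the origin, $|x|$ increases at rate at least $\frac12$. So the curve reaches $\partial\Omega$. Integrating along it shows that $v\le\Psi$ for every $v\in\mathbb K$. For $\delta=0$, the only solution of (1) is therefore $u=\Psi$.

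For small $\delta>0$, put $r=d\delta$ and
$$u=1-\frac r2-\frac{|x|^2}{2r}\quad\text{if }|x|<r,\qquad u=\Psi\quad\text{otherwise}.$$
Then $u\in\mathbb K\cap H^2(\Omega)$, and $F=1+\delta\Delta u$ vanishes for $|x|<r$. For $|x|>r$ we have $F\ge\frac1d-C\delta\ge\frac1{2d}$, because $\Delta(\xi\Phi)$ is bounded below. Thus $\int F(v-u)\le0$ for all $v\in\mathbb K$, and $u$ is the solution of (1).

In either case, if (2) has a solution, then $\mu=\lambda-\delta\ge0$ satisfies $-\nabla\cdot(\mu\nabla\Psi)\ge\frac1{2d}$ near $x_0$.

*Step 3: concentration on $\{x_2=0\}$.* In a sufficiently small ball $U=B(x_0,r_1)$, this differential inequality holds and
$$\operatorname{sgn}(x_2)\,\Psi_{x_2}\ge\xi_0|x_2|Q(x_2).$$
For small $a>0$ consider the Lipschitz function
$$\varphi_a(x)=\Big(r_1-|x-x_0|-\frac2{\xi_0}\int_a^{\max\{a,|x_2|\}}\frac{dy}{yQ(y)}\Big)^+,$$
which vanishes outside $U$. We have $\nabla\Psi\cdot\nabla\varphi_a\le0$ where $|x_2|>a$, and $\nabla\Psi\cdot\nabla\varphi_a\le2$ elsewhere. Hence
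$$\int_U\varphi_a\le4d\int_{U\cap\{|x_2|<a\}}\mu.\tag{21}$$

For b), take $k(s)=(s+e)\log^2(s+e)$. By (20), $\exp(|D^2g^2|^\alpha)$ is integrable for $\alpha<\frac12$. Since $\int_0^1dy/(yQ(y))<\infty$, the left side of (21) has a positive limit as $a\to0$. The right side tends to zero because $\mu\in L^1(\Omega)$. So there is no solution.

For c), choose $k$ growing so slowly that $\mathcal N(k(s)^3)\le e^{s/2}$ for large $s$. A mollified staircase with unit jumps at sufficiently sparse points will do. By (20), $\mathcal N(|D^2g^2|)\le C|x_2|^{-1/2}$, which is integrable. For each fixed $j>1$, $\int_a^{ja}dy/(yQ(y))\to0$ as $a\to0$. Integrating over $\{|x_2|<ja\}$ therefore gives
$$\liminf_{a\to0}\frac1a\int_U\varphi_a\ge c_0j,$$
with $c_0>0$ independent of $j$. By (21), $\mu$ cannot be bounded in $U$. □
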